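# Faster Gradient-Free Methods for Escaping Saddle Points under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient-free methods find an $\epsilon$-approximate second-order stationary point in dimension $d$ from $\tilde O(d/\epsilon^{7/4})$ exact function values. When every value may be wrong by $\nu\asymp\epsilon^{3/2}/d$, the known bounds are much larger: $\tilde O(d^4/\epsilon^5)$ classical queries or $\tilde O(d^{2.5}/\epsilon^{3.5})$ quantum queries. We show that this loss is unnecessary. At that noise level, even against an adaptive adversary, our algorithm uses

$$O\big(\min\{d\,\epsilon^{-7/4}\log d,\ \ d^2+d^{4/3}\epsilon^{-3/2}\log^{2/3}d\}\big)$$

function queries. We also show that for larger errors the query complexity is $\exp(\Theta(d\nu/\epsilon^{3/2}))$, up to polynomial factors. The largest noise level compatible with polynomially many queries is therefore $\Theta(\epsilon^{3/2}\log d/d)$, and the fast algorithm is within a single logarithmic factor of it.

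## 1 Introduction

We study the non-convex problem

$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x),\tag{1}$$

where $f$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(\mathbf x_0)-\inf f\le\Delta_f$. Only function values are available. Since a point with a small gradient may be a saddle, the goal is an $\epsilon$-approximate second-order stationary point (SOSP, Definition 2).

For exact values, Vlatakis-Gkaragkounis et al. (2019) and Zhang et al. (2022) gave methods with $\tilde O(d/\epsilon^2)$ queries. Zhang & Gu (2023) accelerated them, building on Jin et al. (2018b) and Zhang & Li (2021). Their strongest result, Theorem 2, states that with probability $1-\delta$ some iterate is an SOSP within

$$O\Big(\frac{d\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\log\frac{\ell\sqrt d\Delta_f}{\delta\epsilon^2}\Big)\tag{2}$$

queries. The exponent $7/4$ is optimal for dimension-free first-order methods (Zhou, 2026; Zhang et al., 2026).

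In moderate dimension, it pays to reuse a Hessian estimate (Doikov et al., 2023). Doikov & Grapiglia (2025) obtained the zeroth-order rate $d^{3/2}\epsilon^{-3/2}$ in this way. For first-order stationarity, Adil et al. (2025) reached $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ exact gradients, and Mokhtari & Patitucci (2026) reached $O(\min\{\epsilon^{-7/4},d^{1/3}\epsilon^{-3/2}\})$.

Function values, however, are often rounded, simulated or computed from a finite data set. Repeating a query does not remove such errors, and a finite difference magnifies them. Jin et al. (2018a) proved that polynomially many queries suffice when the errors are at most $\nu=O(\epsilon^{3/2}/d)$, and that this level is optimal up to logarithmic factors. Gong et al. (2022) record the cost of that method as $\tilde O(d^4/\epsilon^5)$. They give a quantum algorithm with $\tilde O(d^{2.5}/\epsilon^{3.5})$ queries and ask whether it can be improved. Their accelerated algorithm requires $\nu=\tilde O(\epsilon^{10}/d^5)$. To our knowledge, no earlier method combines an accelerated rate with the noise level $\epsilon^{3/2}/d$.

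**Table 1:** Finding SOSPs from function values, with $\ell,\rho,\Delta_f,\delta$ fixed.

| Reference | Admissible error $\nu$ | Function queries |
|---|---|---|
| Zhang & Gu (2023) | $0$ | $O(d\epsilon^{-7/4}\log(d/\epsilon))$ |
| Jin et al. (2018a) | $O(\epsilon^{3/2}/d)$ | $\tilde O(d^4\epsilon^{-5})$ |
| Gong et al. (2022), quantum | $O(\epsilon^{3/2}/d)$ | $\tilde O(d^{5/2}\epsilon^{-7/2})$ |
| **Theorem 1**, Option I | $O(\epsilon^{3/2}/d)$ | $O(d\epsilon^{-7/4}\log d)$ |
| **Theorem 1**, Option II | $O(\epsilon^{3/2}/d)$ | $O(d^2+d^{4/3}\epsilon^{-3/2}\log^{2/3}d)$ |
| **Theorems 2 and 3** | $k\epsilon^{3/2}/d$, $\ k\le cd$ | between $e^{\Omega(k)}$ and $e^{O(k)}\tilde O(d^5\epsilon^{-3/2})$ |

**Contributions**

- We strengthen (2) in three respects (Theorem 1). The values may carry adaptive adversarial errors of order $\epsilon^{3/2}/d$. The multiplicative logarithm depends only on $d$. The bound is polynomially smaller when $d$ is polynomially below $\epsilon^{-3/4}$. This also answers the question of Gong et al. (2022), with a classical algorithm.
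- The main new tool is a negative curvature routine that uses $O(d\epsilon^{-1/4}\log d)$ queries at this noise level (Lemma 5). It starts with wide finite differences in random bases and halves their width as the signal grows.
- We determine the exponential cost of larger errors (Theorems 2 and 3). This closes the logarithmic gap in the noise threshold of Jin et al. (2018a).

## 2 Preliminaries

### 2.1 Notations

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm. For a symmetric matrix $\mathbf B$, let $|\mathbf B|=(\mathbf B^2)^{1/2}$. We set $\mathbf 0/\|\mathbf 0\|=\mathbf 0$. From here on, $O(\cdot)$ hides only absolute constants. Define

$$\mathscr E=\sqrt{\epsilon^3/\rho},\qquad T=\frac{\Delta_f}{\mathscr E},\qquad \kappa=\frac{\ell}{\sqrt{\rho\epsilon}},\qquad k=\frac{d\nu}{\mathscr E},\qquad \chi=\log(ed).$$

### 2.2 Definitions

**Definition 1.** A twice differentiable $f$ is *$\ell$-smooth* if $\nabla f$ is $\ell$-Lipschitz. It is *$\rho$-Hessian Lipschitz* if $\nabla^2f$ is $\rho$-Lipschitz in spectral norm.

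**Definition 2.** A point $\mathbf x$ is an *$\epsilon$-approximate SOSP* if $\|\nabla f(\mathbf x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\sqrt{\rho\epsilon}$.

**Definition 3.** A *$\nu$-oracle* answers a query $\mathbf x$ with a number within $\nu$ of $f(\mathbf x)$. The answer may depend measurably on the whole history, including every random choice the algorithm has made so far.

The model of Jin et al. (2018a) is the special case in which the answers come from one fixed function.

**Normalization.** Replacing $f$ by $\mathbf x\mapsto f(\sqrt{\epsilon/\rho}\,\mathbf x)/\mathscr E$ turns $(\rho,\epsilon,\ell,\Delta_f,\nu)$ into $(1,1,\kappa,T,k/d)$. The theorems are stated in the original units. All algorithms, lemmas and proofs use the normalized ones.

Throughout, $\phi$ denotes a $1$-Hessian Lipschitz function accessed through a $\nu$-oracle. We fix the absolute constants

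$$R=2^{-8},\quad s=2^{-15},\quad \eta=s^3/3,\quad \bar P=10^{13},\quad r=10^{-4}\bar P^{-2},\quad c_0=r^2/256.$$

They are chosen to simplify the proofs and are far from practical values. Except in Section 4 and Appendix D, we assume $\nu\le c_0d^{-3/4}$.

### 2.3 Zeroth-Order Gradient Estimator

Let $F$ denote the oracle's answers for $\phi$. For an orthogonal matrix $\mathbf Q$ with columns $\mathbf q_i$, define

$$\hat\nabla_{\mathbf Q,\mu}\phi(\mathbf y)=\sum_{i=1}^d\frac{F(\mathbf y+\mu\mathbf q_i)-F(\mathbf y-\mu\mathbf q_i)}{2\mu}\,\mathbf q_i .$$

We write $\hat\nabla\phi$ for the choice $\mathbf Q=\mathbf I$ and $\mu=Rd^{-1/4}/2$. The following is Lemma 1 of Zhang & Gu (2023) with a noise term added.

**Lemma 1.** *For every $\mathbf y$, we have $\|\hat\nabla\phi(\mathbf y)-\nabla\phi(\mathbf y)\|\le R^2/2$.*

### 2.4 Zeroth-Order Hessian-Vector Product Estimator

We estimate $\nabla^2\phi(\mathbf 0)\mathbf y$ from $4d$ queries by

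$$\mathcal H_{\mathbf Q,\mu}(\mathbf y)=\frac{\hat\nabla_{\mathbf Q,\mu}\phi(\mu\mathbf y)-\hat\nabla_{\mathbf Q,\mu}\phi(\mathbf 0)}{\mu}.$$

Up to scaling, this is the estimator used by Zhang & Gu (2023), written in a rotated basis. Random orthogonal directions are a known device for gradient estimation (see, e.g., Kozak et al., 2023).

Let $\mathcal H^\circ_{\mathbf Q,\mu}$ be the same expression with exact values. Then

$$\mathcal H^\circ_{\mathbf Q,\mu}(\mathbf 0)=\mathbf 0,\qquad \|\mathcal H_{\mathbf Q,\mu}(\mathbf y)-\mathcal H^\circ_{\mathbf Q,\mu}(\mathbf y)\|\le2\sqrt d\,\nu/\mu^2.\tag{3}$$

In a random basis, the increments of $\mathcal H^\circ$ are nearly linear, with an error that does not grow with $d$.

**Lemma 2.** *Let $\mathbf H=\nabla^2\phi(\mathbf 0)$, fix $\mathbf y,\mathbf y'$, and put $Y=\max\{\|\mathbf y\|,\|\mathbf y'\|\}$. If $\mathbf Q$ is uniform on $SO(d)$, then with probability at least $1-e^{-48d}$,*

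$$\|\mathcal H^\circ_{\mathbf Q,\mu}(\mathbf y)-\mathcal H^\circ_{\mathbf Q,\mu}(\mathbf y')-\mathbf H(\mathbf y-\mathbf y')\|\le50\mu(1+Y)\|\mathbf y-\mathbf y'\|.$$

### 2.5 Hamiltonian

Both of our subroutines run undamped momentum from rest. Given $m\ge1$, a length $K$ and vectors $\mathbf g_t$, set

$$\mathbf y_{-1}=\mathbf y_0=\mathbf 0,\qquad \mathbf y_{t+1}=2\mathbf y_t-\mathbf y_{t-1}-\mathbf g_t/m\quad(0\le t<K),\qquad \omega=K^2/m.\tag{4}$$

This is the Störmer–Verlet scheme, which conserves a discrete Hamiltonian on quadratics. It yields the following form of the improve-or-localize principle of Jin et al. (2018b).

**Lemma 3.** *Let $\psi(\mathbf y)=\langle\mathbf g,\mathbf y\rangle+\frac12\mathbf y^\top\mathbf H\mathbf y$, where $\mathbf H$ is symmetric and $\|\mathbf H\|\le m$. Let $1\le\tau\le K$, and suppose $\|\mathbf g_t-\nabla\psi(\mathbf y_t)\|\le\zeta$ for all $t<\tau$. If $\varrho:=\max_{t\le\tau}\|\mathbf y_t\|\ge8\omega\zeta$, then*

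$$\min_{t\le\tau}\psi(\mathbf y_t)\le-\varrho^2/(8\omega).$$

## 3 Algorithm Description

Each subroutine works around the origin and returns a list of candidate steps. The outer method compares the candidates by their function values.

### 3.1 Zeroth-Order Accelerated Descent

Algorithm 1 either decreases the function or finds a small gradient by averaging. This dichotomy comes from Li & Lin (2022). Marumo & Takeda (2024) developed it for undamped momentum.

> **Algorithm 1** Descend$(\phi,m)$
>
> 1. Set $n=\lceil\sqrt m\rceil$. Run (4) with $K=2n$ and $\mathbf g_t=\hat\nabla\phi(\mathbf y_t)$.
> 2. Set $\bar{\mathbf y}=n^{-2}\sum_{t=1}^{2n-1}\min\{t,2n-t\}\,\mathbf y_t$.
> 3. Return $\bar{\mathbf y}$ and the candidates $\mathbf y_1,\dots,\mathbf y_K,\ R\mathbf y_1/\|\mathbf y_1\|$.

**Lemma 4 (Small gradient or progress).** *If $m\ge1$ and $\|\nabla^2\phi(\mathbf 0)\|\le m$, then at least one of the following holds.*

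- *(a) $\|\bar{\mathbf y}\|\le R$ and $\|\nabla\phi(\bar{\mathbf y})\|\le4R$.*
- *(b) Some candidate $\mathbf y$ has $\|\mathbf y\|\le1$ and $\phi(\mathbf y)\le\phi(\mathbf 0)-\eta$.*

### 3.2 Zeroth-Order Accelerated Negative Curvature Finding

A random unit vector has a component of about $d^{-1/2}$ along the escape direction. When $\nu\asymp1/d$, the error bound (3) is smaller than this component only if $\mu$ is of constant order. At such a width, the nonlinearity of the estimator can be far larger than the component. Treating it as additive noise in a power method therefore does not work.

We instead compare two runs whose starting points differ only along the escape direction. This is the coupling idea of Jin et al. (2017, 2021). By Lemma 2, nonlinearity perturbs the *difference* of the runs by a relative error of $O(\mu)$.

These relative errors would still accumulate over the $\log d$ stages of amplification, so we halve $\mu$ after each stage. The relative errors then form a convergent series. The effect of the oracle errors grows by a factor of $4$ per stage, but the signal grows by a factor of at least $8$. Each stage applies a Chebyshev filter, a tool used for negative curvature finding by Allen-Zhu & Li (2018).

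> **Algorithm 2** Escape$(\phi,m)$
>
> Set $J=1+\lceil\chi\rceil$. For each $K\in\{1,2,4,\dots\}$ with $K\le76\sqrt m$:
>
> 1. Draw $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ and set $\mathbf b_0=\boldsymbol\xi/(4\sqrt d)$.
> 2. For $j=0,\dots,J-1$:
>    - Run (4) with $\mathbf g_t=\mathcal H_{\mathbf Q,\,2^{-j}r}(\mathbf y_t)-\mathbf b_j$, drawing a new uniform $\mathbf Q\in SO(d)$ at every step.
>    - Record the candidates $\pm s\,\mathbf y_t/\|\mathbf y_t\|$ for $1\le t\le K$.
>    - Set $\mathbf b_{j+1}=\mathbf y_K/(16\omega)$.
>
> Return all recorded candidates.

**Lemma 5 (Negative curvature).** *Suppose $1\le m\le8d^2$, $\|\nabla^2\phi(\mathbf 0)\|\le m$ and $\lambda_{\min}(\nabla^2\phi(\mathbf 0))\le-1/5$. Then with probability at least*

$$p:=\exp\big(-7-(k/c_0)^2\big),$$

*some candidate $\mathbf y$ of Algorithm 2 satisfies $\phi(\mathbf y)\le\phi(\mathbf 0)-\eta$.*

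### 3.3 The Combined Method

As in Adil et al. (2025), an old Hessian estimate can serve as a preconditioner. The next lemma shows that our preconditioner preserves negative curvature, and that one further step gives a small gradient in the original norm.

**Lemma 6.** *Let $M\ge1$, and let $\mathbf B$ be symmetric with $\|\mathbf B-\nabla^2f(\mathbf x)\|\le M$. Put $\mathbf S=(\mathbf I+|\mathbf B|/M)^{-1/2}$ and $\phi(\mathbf y)=f(\mathbf x+\mathbf S\mathbf y)$. Then $\phi$ is $1$-Hessian Lipschitz and $\|\nabla^2\phi(\mathbf 0)\|\le2M$. Moreover:*

- *(a) If $\lambda_{\min}(\nabla^2f(\mathbf x))<-1/2$, then $\lambda_{\min}(\nabla^2\phi(\mathbf 0))\le-1/5$.*
- *(b) If $\lambda_{\min}(\nabla^2f(\mathbf x))\ge-1/2$ and $\bar{\mathbf y}$ satisfies Lemma 4(a), then the following point is an SOSP:*

$$\mathbf z=\bar{\mathbf x}-M^{-1}\mathbf S^2\hat\nabla f(\bar{\mathbf x}),\qquad\text{where }\ \bar{\mathbf x}=\mathbf x+\mathbf S\bar{\mathbf y}.\tag{5}$$

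We use one of two choices of $(\mathbf B,M)$.

- **Option I** (for $\kappa\le d^2$). Take $\mathbf B=\mathbf 0$ and $M=\kappa$.
- **Option II.** Take $M=4(d/\chi)^{2/3}$. In every round $i$ divisible by $\lceil M/2\rceil$, reset $\mathbf B$ to the symmetric part of the matrix with columns $\hat\nabla f(\mathbf x_i+\mathbf e_j)-\hat\nabla f(\mathbf x_i)$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.

> **Algorithm 3** Noise-Tolerant Zeroth-Order Accelerated Method
>
> Set $N_0=4T/\eta$ and $N=\lceil30(N_0+\log(1/\delta))/p\rceil$. For $i=0,\dots,N-1$:
>
> 1. Form $\mathbf S$ and $\phi$ at $\mathbf x_i$ as in Lemma 6.
> 2. Run Descend$(\phi,2M)$ and compute $\mathbf z_i$ by (5). Run Escape$(\phi,2M)$.
> 3. Query $\mathbf x_i$. Query $\mathbf x_i+\mathbf S\mathbf y$ for every candidate with $\|\mathbf y\|\le1$.
> 4. If the smallest answer is at least $\eta/2$ below the answer at $\mathbf x_i$, let $\mathbf x_{i+1}$ be the point that gave it. Otherwise set $\mathbf x_{i+1}=\mathbf x_i$.
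>
> Return $\mathbf z_0,\dots,\mathbf z_{N-1}$.

**Theorem 1.** *Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz, with $f(\mathbf x_0)-\inf f\le\Delta_f$. Let $\epsilon\le\ell^2/\rho$, $\delta\in(0,1/2]$ and $\nu\le c_0\mathscr Ed^{-3/4}$. For every $\nu$-oracle, with probability at least $1-\delta$, at least nine tenths of the points returned by Algorithm 3 are $\epsilon$-approximate SOSPs. With the better of the two options, the number of function queries is*

$$O\Big(\min\big\{Nd\sqrt\kappa\,\chi,\ \ d^2+Nd^{4/3}\chi^{2/3}\big\}\Big),\qquad N=O\Big(\big(T+\log\tfrac1\delta\big)\,e^{(k/c_0)^2}\Big).$$

*In particular, if $\nu\le\dfrac{c_0\,\epsilon^{3/2}}{d\sqrt\rho}$ and $T\ge\log(1/\delta)$, the number of queries is*

$$O\left(\min\left\{\frac{d\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\log(ed),\ \ d^2+\frac{d^{4/3}\Delta_f\rho^{1/2}}{\epsilon^{3/2}}\log^{2/3}(ed)\right\}\right).$$

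**Proof outline.** The iterate can move at most $N_0$ times. At a point with negative curvature, it moves with probability at least $p$ by Lemmas 5 and 6(a). At any other point, a round without a move produces an SOSP by Lemmas 4 and 6(b). Appendix C gives the details.

**Remark 1.** Option II does not use $\ell$-smoothness. Under both options, the number of arithmetic operations per query is polynomial in $d$.

**Remark 2.** A uniformly chosen output is an SOSP with probability at least $0.9(1-\delta)$. For a single point with confidence $1-\delta$, run the rounds until $L=\lceil p^{-1}\log((N_0+1)/\delta)\rceil$ consecutive rounds make no move, and return the last $\mathbf z_i$. At most $N_0+1$ points are visited. By the three facts in the outline, this takes at most $(N_0+1)L$ rounds and fails with probability at most $(N_0+1)e^{-pL}\le\delta$.

## 4 The Cost of Larger Errors

Jin et al. (2018a) showed that exponentially many queries suffice for $\nu=O(\mathscr E)$. The next two theorems identify the exponent between this level and the level $\mathscr E/d$. In both, $c_1$ and $C$ are positive absolute constants.

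**Theorem 2.** *Let $f$ be $\rho$-Hessian Lipschitz with $f(\mathbf x_0)-\inf f\le\Delta_f$, and let $\nu\le c_1\mathscr E$. There is an algorithm that, for every $\nu$-oracle, returns an $\epsilon$-approximate SOSP with probability at least $1-\delta$ using*

$$O\Big((1+T)\,d^4\,e^{Ck}\big(d+\log\tfrac{1+T}{\delta}\big)\Big)$$

*queries.*

This is a bound on queries only. The computation between queries is exponential in $d$.

**Theorem 3.** *Let $\kappa,T\ge C$ and $\nu\le\mathscr E$. Consider a randomized algorithm that queries or outputs at most $n$ points in total. There are an $\ell$-smooth, $\rho$-Hessian Lipschitz $f$ with $f(\mathbf x_0)-\inf f\le\Delta_f$ and a $\nu$-oracle, given by a fixed function, such that these points include an $\epsilon$-approximate SOSP with probability at most $2ne^{-k/C}$.*

The proof is a quantitative version of the hidden-direction argument of Jin et al. (2018a).

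**Remark 3.** Let $\kappa,T\ge C$. For $C\log(dT)\le k\le c_1d$, the two theorems show that the logarithm of the query complexity is $\Theta(k)$. If $T$ is polynomial in $d$, then $\mathrm{poly}(d)$ queries suffice exactly when $\nu=O(\mathscr E\log d/d)$.

## 5 Conclusion

Accelerated gradient-free escape from saddle points does not need accurate function values. The rate of Zhang & Gu (2023), and a faster rate in moderate dimension, hold under adversarial errors within a factor $O(\log d)$ of the limit for polynomially many queries.

The results are theoretical, and we have not tested the algorithms numerically. We also prove no lower bound on the polynomial factors in Theorem 1. That theorem gives polynomial running time for $k=O(\sqrt{\log d})$. We leave open whether polynomial time is possible up to $k\asymp\log d$.

# Appendix

## A Auxiliary Lemmas

We use the following standard facts.

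**(F1)** If $\phi$ is $1$-Hessian Lipschitz, its second-order Taylor polynomial at a point has error at most $\|\mathbf y\|^3/6$ at displacement $\mathbf y$. The gradient of that polynomial has error at most $\|\mathbf y\|^2/2$.

**(F2)** Let $\mathbf q$ be uniform on the unit sphere of $\mathbb R^d$. For a unit vector $\mathbf u$ and $t\ge0$, we have $\Pr(|\langle\mathbf q,\mathbf u\rangle|>t)\le2e^{-dt^2/2}$. For $d\ge2$, an $L$-Lipschitz function of $\mathbf q$ has variance at most $L^2/(d-1)$ (the Poincaré inequality).

**(F3)** (Meckes, 2019, Theorem 5.17.) If $\mathbf Q$ is uniform on $SO(d)$ and $Z$ is $L$-Lipschitz in Frobenius norm, then $\Pr(Z(\mathbf Q)\ge\mathbb EZ+t)\le\exp(-(d-2)t^2/(24L^2))$.

**(F4)** (Vershynin, 2018, Chapter 4.) The unit sphere has a $1/4$-net $\mathcal U$ of size at most $9^d$. Every vector $\mathbf g$ and symmetric matrix $\mathbf B$ satisfy $\|\mathbf g\|\le2\max_{\mathbf u\in\mathcal U}|\langle\mathbf g,\mathbf u\rangle|$ and $\|\mathbf B\|\le2\max_{\mathbf u\in\mathcal U}|\mathbf u^\top\mathbf B\mathbf u|$.

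**Proof of Lemma 1.** By (F1), each coordinate of the estimator has error at most $\mu^2/6+\nu/\mu$. Thus, for every $\mu$ and $\nu$,

$$\|\hat\nabla_{\mathbf I,\mu}\phi(\mathbf y)-\nabla\phi(\mathbf y)\|\le\sqrt d\,(\mu^2/6+\nu/\mu).\tag{6}$$

For $\mu=Rd^{-1/4}/2$ we have $\nu\le\mu^3$, so the right side is at most $7R^2/24$. ∎

**Proof of Lemma 2.** We may assume $\mathbf y\ne\mathbf y'$. Put $L=\mu(1+Y)\|\mathbf y-\mathbf y'\|$ and

$$\Psi(\mathbf z)=\phi(\mu\mathbf y+\mathbf z)-\phi(\mu\mathbf y'+\mathbf z)-\mu\langle\mathbf H(\mathbf y-\mathbf y'),\mathbf z\rangle,\qquad \gamma(\mathbf q)=\frac{\Psi(\mu\mathbf q)-\Psi(-\mu\mathbf q)}{2\mu^2}.$$

The vector to be bounded equals $\sum_i\gamma(\mathbf q_i)\mathbf q_i$. Its norm is $Z(\mathbf Q)=(\sum_i\gamma(\mathbf q_i)^2)^{1/2}$.

For $\|\mathbf z\|\le\mu$, the segment from $\mu\mathbf y'+\mathbf z$ to $\mu\mathbf y+\mathbf z$ lies within distance $\mu(1+Y)$ of the origin. Integrating $\nabla^2\phi-\mathbf H$ along it gives $\|\nabla\Psi(\mathbf z)\|\le\mu L$. Hence $\gamma$ is odd and $L$-Lipschitz on the unit ball. It follows that $Z\le\sqrt dL$, which settles $d\le4$, and that $Z$ is $L$-Lipschitz in Frobenius norm.

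Let $d\ge5$. Since $\gamma$ is odd, $\mathbb E\gamma(\mathbf q_i)=0$. So (F2) gives $\mathbb EZ^2\le dL^2/(d-1)$, and $\mathbb EZ\le2L$. By (F3), $\Pr(Z>50L)\le e^{-96(d-2)}\le e^{-48d}$. ∎

## B Proofs of the Hamiltonian Lemmas

**Proof of Lemma 3.** Put $\mathbf v_t=\mathbf y_t-\mathbf y_{t-1}$ and

$$E_t=\psi(\mathbf y_t)+\psi(\mathbf y_{t-1})+m\|\mathbf v_t\|^2-\tfrac12\mathbf v_t^\top\mathbf H\mathbf v_t,$$

so that $E_0=0$. Expanding $\psi$ at $\mathbf y_t$ gives

$$\psi(\mathbf y_{t+1})-\psi(\mathbf y_{t-1})=\langle\nabla\psi(\mathbf y_t),\mathbf v_{t+1}+\mathbf v_t\rangle+\tfrac12\mathbf v_{t+1}^\top\mathbf H\mathbf v_{t+1}-\tfrac12\mathbf v_t^\top\mathbf H\mathbf v_t.$$

By (4), $m(\|\mathbf v_{t+1}\|^2-\|\mathbf v_t\|^2)=-\langle\mathbf g_t,\mathbf v_{t+1}+\mathbf v_t\rangle$. Therefore

$$E_{t+1}-E_t=\langle\nabla\psi(\mathbf y_t)-\mathbf g_t,\ \mathbf v_{t+1}+\mathbf v_t\rangle.$$

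Let $t\in[1,\tau]$ maximize $\|\mathbf v_t\|$, and call the maximum $V$. Then $V\ge\varrho/K\ge8K\zeta/m$, so $E_t\le2K\zeta V\le mV^2/4$. Since $\|\mathbf H\|\le m$,

$$\psi(\mathbf y_t)+\psi(\mathbf y_{t-1})\le E_t-\frac{mV^2}2\le-\frac{mV^2}4\le-\frac{\varrho^2}{4\omega}.$$

One of the two terms on the left is at most $-\varrho^2/(8\omega)$. ∎

**Proof of Lemma 4.** Let $\psi$ be the second-order Taylor polynomial of $\phi-\phi(\mathbf 0)$ at the origin. By Lemma 1 and (F1), $\|\mathbf g_t-\nabla\psi(\mathbf y_t)\|\le R^2$ whenever $\|\mathbf y_t\|\le R$. Also $\omega\le16$ and $R^3\ge\eta$.

*Case 1: $\|\mathbf y_t\|\le R$ for all $t\le K$.* The weights $\pi_t=\min\{t,2n-t\}/n^2$ sum to one. Summation by parts in (4) gives

$$\sum_t\pi_t\mathbf g_t=-\frac m{n^2}(\mathbf y_{2n}-2\mathbf y_n+\mathbf y_0),$$

which has norm at most $3R$. Since $\nabla\psi$ is affine, $\|\nabla\psi(\bar{\mathbf y})\|\le3R+R^2$. As $\|\bar{\mathbf y}\|\le R$, (F1) gives $\|\nabla\phi(\bar{\mathbf y})\|\le4R$.

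In the remaining cases, let $\tau$ be the first index with $\|\mathbf y_\tau\|>R$.

*Case 2: $\tau=1$.* Then $\|\mathbf g_0\|>mR$. The candidate $\mathbf y=R\mathbf y_1/\|\mathbf y_1\|=-R\mathbf g_0/\|\mathbf g_0\|$ satisfies

$$\phi(\mathbf y)-\phi(\mathbf 0)\le-mR^2+\frac{R^3}2+\frac{mR^2}2+\frac{R^3}6\le-R^3.$$

*Case 3: $\tau\ge2$.* Then $\|\mathbf g_0\|\le mR$, so $\|\mathbf g_{\tau-1}\|\le\|\mathbf g_0\|+mR+2R^2\le3mR$. By (4), $\varrho=\|\mathbf y_\tau\|$ lies in $(R,6R]$. Since $8\omega R^2\le R$, Lemma 3 applies with $\zeta=R^2$. Together with (F1), it gives some $t\le\tau$ with

$$\phi(\mathbf y_t)-\phi(\mathbf 0)\le-\frac{\varrho^2}{128}+\frac{\varrho^3}6\le\varrho^2(-2R+R)\le-R^3.\qquad∎$$

## C Proofs of the Main Results for Algorithms 2 and 3

### C.1 Negative Curvature

**Proof of Lemma 5.** Let $\mathbf H=\nabla^2\phi(\mathbf 0)$ and $\lambda=-\lambda_{\min}(\mathbf H)\in[1/5,m]$. Let $\mathbf u$ be a unit eigenvector for $-\lambda$.

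*Step 1: the linear filter.* Define $\theta>0$ by $\cosh\theta=1+\lambda/(2m)\le3/2$. Then $\theta<1$ and $\theta^2\ge\cosh\theta-1\ge1/(10m)$. Let $K$ be the power of two with $12\le K\theta<24$. It satisfies $K\le76\sqrt m$ and $\omega\le5760$. We analyze only this value of $K$, conditionally on everything that happens before the algorithm reaches it.

In stage $j$, write $\mathbf g_t=\mathbf H\mathbf y_t+\mathbf w_t-\mathbf b_j$, so that $\mathbf w_t$ is the error of the product estimate. Put $\mathbf A=\mathbf I-\mathbf H/(2m)$. Then (4) reads $\mathbf y_{t+1}=2\mathbf A\mathbf y_t-\mathbf y_{t-1}+(\mathbf b_j-\mathbf w_t)/m$. Its solution is

$$\mathbf y_t=\frac1m\sum_{i=0}^{t-1}U_{t-1-i}(\mathbf A)(\mathbf b_j-\mathbf w_i),\tag{7}$$

where $U_i$ is the Chebyshev polynomial of the second kind.

The spectrum of $\mathbf A$ lies in $[1/2,\cosh\theta]$. We have $|U_i|\le U_i(1)$ on $[-1,1]$, and $U_i$ is nondecreasing on $[1,\infty)$. Hence

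$$\|U_i(\mathbf A)\|=U_i(\cosh\theta)=\frac{\sinh((i+1)\theta)}{\sinh\theta}.$$

Define

$$P=\frac1m\sum_{i=1}^K\frac{\sinh(i\theta)}{\sinh\theta},\qquad \Lambda=\frac P{16\omega},\qquad \boldsymbol\Gamma=\frac1{16\omega m}\sum_{i=0}^{K-1}U_i(\mathbf A).$$

Then $\boldsymbol\Gamma\mathbf u=\Lambda\mathbf u$ and $\|\boldsymbol\Gamma\|=\Lambda$.

Put $x=K\theta\in[12,24)$ and note that $\theta\le\sinh\theta\le1.2\,\theta$. Bounding the sum in $P$ below by an integral, and above by $K$ times its last term, gives

$$\omega\,\frac{\cosh x-1}{1.2\,x^2}\le P\le\omega\,\frac{\sinh x}x.$$

Both fractions increase with $x$. The first exceeds $470$ at $x=12$, and the second is below $6\cdot10^8$ at $x=24$. Thus $\Lambda\ge8$ and $P\le\bar P$.

*Step 2: the coupling.* Consider a second run, marked by primes. It starts from $\boldsymbol\xi'=\boldsymbol\xi-2\langle\boldsymbol\xi,\mathbf u\rangle\mathbf u$ and uses the same rotations. The oracle applies its strategy to each run's own history. Since $\boldsymbol\xi'$ is standard Gaussian and independent of the rotations, the two runs have the same law.

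Put $h=k/c_0$, so $h\le d^{1/4}\le\sqrt d$. Let $\mathcal A$ be the event that

$$h+1\le|\langle\boldsymbol\xi,\mathbf u\rangle|\le h+2\qquad\text{and}\qquad\|\boldsymbol\xi-\langle\boldsymbol\xi,\mathbf u\rangle\mathbf u\|^2\le7d.$$

By independence and Markov's inequality,

$$\Pr(\mathcal A)\ge\frac67\cdot\frac2{\sqrt{2\pi}}\,e^{-(h+2)^2/2}\ge\frac12e^{-(h+2)^2/2}.$$

Let $\mathcal G$ be the event that, at each of the $JK$ steps, the inequality of Lemma 2 holds for the three pairs $(\mathbf y_t,\mathbf 0)$, $(\mathbf y'_t,\mathbf 0)$ and $(\mathbf y_t,\mathbf y'_t)$. These points are determined before the rotation of that step is drawn, so Lemma 2 applies conditionally. Using $J\le2d$, $K\le215d$ and $(h+2)^2\le9d$, we get

$$\Pr(\mathcal G^c)\le1290\,d^2e^{-48d}\le\tfrac14e^{-(h+2)^2/2}.$$

Therefore

$$\Pr(\mathcal A\cap\mathcal G)\ge\tfrac14e^{-(h+2)^2/2}\ge\tfrac14e^{-4-h^2}\ge2p.$$

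Since the runs have the same law, it suffices to show that on $\mathcal A\cap\mathcal G$ at least one of them records a successful candidate. We work on this event from now on.

Put $\mathbf a_j=\mathbf b_j-\mathbf b'_j$ and $\sigma=\|\mathbf a_0\|$. On $\mathcal A$, both $\mathbf b_0$ and $\mathbf b'_0$ lie in the unit ball, $\mathbf a_0$ is parallel to $\mathbf u$, and $\sigma\ge(h+1)/(2\sqrt d)$. By (3), the oracle's contribution to $\mathbf w_t$ in stage $j$ has norm at most

$$\beta_j:=4^j\,\frac{2\sqrt d\,\nu}{r^2}=\frac{4^jh}{128\sqrt d}\le\frac{2^{-j}\Lambda^j\sigma}{64}.\tag{8}$$

Our choice of $r$ gives $50r(1+2P)\le150r\bar P\le1/(64P)$. So whenever $\|\mathbf y_t\|,\|\mathbf y'_t\|\le2P$ in stage $j$, the event $\mathcal G$ gives

$$\|\mathbf w_t\|,\ \|\mathbf w'_t\|\le\frac1{32}+\beta_j,\qquad \|\mathbf w_t-\mathbf w'_t\|\le\frac{2^{-j}}{64P}\|\mathbf y_t-\mathbf y'_t\|+2\beta_j.\tag{9}$$

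*Step 3: the runs separate.* Consider the statement

$$\|\mathbf a_j-\Lambda^j\mathbf a_0\|\le\tfrac12(1-2^{-j})\Lambda^j\sigma.\tag{10}$$

It holds for $j=0$. Suppose it holds for some $j<J$ and that $\|\mathbf b_j\|,\|\mathbf b'_j\|\le1$. We show that $\|\mathbf w_t\|,\|\mathbf w'_t\|\le1$ throughout stage $j$, and that (10) holds for $j+1$.

By (10), $\frac12\Lambda^j\sigma\le\|\mathbf a_j\|\le\frac32\Lambda^j\sigma$. Since $\|\mathbf a_j\|\le2$, we have $\Lambda^j\sigma\le4$, and so $\beta_j\le1/16$ by (8).

Now use induction on $t$. If all errors before step $t$ have norm at most $1$, then (7) gives $\|\mathbf y_t\|,\|\mathbf y'_t\|\le2P$. Then (9) gives $\|\mathbf w_t\|,\|\mathbf w'_t\|\le1$. Thus these bounds, and (9), hold throughout the stage.

Let $D=\max_{t<K}\|\mathbf w_t-\mathbf w'_t\|$. Subtracting the two instances of (7) gives $\|\mathbf y_t-\mathbf y'_t\|\le P(\|\mathbf a_j\|+D)$. By (8) and (9),

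$$D\le\frac{2^{-j}}{64}\big(\|\mathbf a_j\|+D\big)+2\beta_j\le\frac D{64}+\frac{3.5}{64}\,2^{-j}\Lambda^j\sigma.$$

Hence $D\le2^{-j-2}\Lambda^j\sigma$. Taking $t=K$ in (7) gives $\|\mathbf a_{j+1}-\boldsymbol\Gamma\mathbf a_j\|\le\Lambda D$. Since $\boldsymbol\Gamma\mathbf a_0=\Lambda\mathbf a_0$ and $\|\boldsymbol\Gamma\|=\Lambda$,

$$\|\mathbf a_{j+1}-\Lambda^{j+1}\mathbf a_0\|\le\Big(\tfrac12(1-2^{-j})+2^{-j-2}\Big)\Lambda^{j+1}\sigma=\tfrac12(1-2^{-j-1})\Lambda^{j+1}\sigma.$$

This is (10) for $j+1$.

*Step 4: a direction of negative curvature.* If all $\mathbf b_j,\mathbf b'_j$ with $j\le J$ were in the unit ball, (10) at $j=J$ would give $\Lambda^J\sigma\le4$. But $\Lambda^J\sigma\ge8^J/(2\sqrt d)>4$. So there is a first stage $j<J$ at whose end one of the runs leaves the ball. By symmetry, assume $\|\mathbf b_{j+1}\|>1$.

In that stage $\|\mathbf y_K\|>16\omega$, and Step 3 gives $\|\mathbf g_t-\mathbf H\mathbf y_t\|=\|\mathbf w_t-\mathbf b_j\|\le2$ for all $t<K$. Apply Lemma 3 with $\psi(\mathbf y)=\frac12\mathbf y^\top\mathbf H\mathbf y$, $\tau=K$ and $\zeta=2$. It gives a nonzero $\mathbf y_t$ whose direction $\mathbf v=\mathbf y_t/\|\mathbf y_t\|$ satisfies

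$$\mathbf v^\top\mathbf H\mathbf v\le-\frac1{4\omega}\le-s.$$

Both $s\mathbf v$ and $-s\mathbf v$ are recorded. By (F1),

$$\min\{\phi(s\mathbf v),\phi(-s\mathbf v)\}\le\phi(\mathbf 0)-\frac{s^3}2+\frac{s^3}6=\phi(\mathbf 0)-\eta.\qquad∎$$

### C.2 Preconditioning

**Proof of Lemma 6.** Write $\mathbf H=\nabla^2f(\mathbf x)$. Since $\|\mathbf S\|\le1$, the function $\phi$ is $1$-Hessian Lipschitz. Since $\|\mathbf{SBS}\|\le M$, we have $\|\nabla^2\phi(\mathbf 0)\|=\|\mathbf{SHS}\|\le2M$.

(a) Let $\mathbf H\mathbf u=-\lambda\mathbf u$ with $\|\mathbf u\|=1$ and $\lambda>1/2$. Put $\mathbf y=\mathbf S^{-1}\mathbf u$. Then $\mathbf y^\top\mathbf{SHS}\mathbf y=-\lambda$ and

$$\|\mathbf y\|^2=1+\frac{\mathbf u^\top|\mathbf B|\mathbf u}M\le1+\frac{\|\mathbf B\mathbf u\|}M\le2+\lambda.$$

The Rayleigh quotient of $\mathbf y$ is therefore at most $-\lambda/(2+\lambda)\le-1/5$.

(b) Now $\mathbf B\succeq-(M+\frac12)\mathbf I$, so $\||\mathbf B|-\mathbf B\|\le3M$. Thus $\mathbf W=M\mathbf S^{-2}=M\mathbf I+|\mathbf B|$ satisfies $\|\mathbf W-\mathbf H\|\le5M$.

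Put $\mathbf v=\mathbf z-\bar{\mathbf x}$, so that $\mathbf W\mathbf v=-\hat\nabla f(\bar{\mathbf x})$. Since $\mathbf S\nabla f(\bar{\mathbf x})=\nabla\phi(\bar{\mathbf y})$, Lemma 1 gives

$$\|\mathbf v\|\le\frac{4R+R^2/2}M\le\frac{5R}M.$$

The segment from $\bar{\mathbf x}$ to $\mathbf z$ therefore lies within $6R$ of $\mathbf x$. Let $\bar{\mathbf H}$ be the average Hessian on it. Then

$$\|\nabla f(\mathbf z)\|=\|\nabla f(\bar{\mathbf x})-\hat\nabla f(\bar{\mathbf x})+(\bar{\mathbf H}-\mathbf W)\mathbf v\|\le\frac{R^2}2+(5M+6R)\frac{5R}M<1.$$

Also $\lambda_{\min}(\nabla^2f(\mathbf z))\ge-\frac12-6R>-1$. ∎

### C.3 Proof of Theorem 1

*The lemmas apply in every round.* Both options have $1\le M\le4d^2$, so $m=2M$ is admissible in Lemmas 4 and 5. Under Option I, $\|\mathbf B-\nabla^2f(\mathbf x_i)\|\le M$ by smoothness.

Under Option II, (F1) and Lemma 1 show that each column of a new estimate has error at most $\frac12+R^2\le1$. So a new $\mathbf B$ has error at most $\sqrt d$, and $\sqrt d\le M/2$ because $\chi\le2d^{1/4}$. A round moves the iterate by at most $1$. The Hessian therefore changes by at most $\lceil M/2\rceil-1\le M/2$ while $\mathbf B$ is in use.

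*Counting rounds.* We have $\nu\le\eta/8$. So every move decreases $f$ by at least $\eta/4$, and there are at most $N_0$ moves. Conversely, the iterate moves whenever a candidate of norm at most $1$ decreases $f$ by at least $\eta$.

Call round $i$ *curved* if $\lambda_{\min}(\nabla^2f(\mathbf x_i))<-1/2$. If a round is not curved and makes no move, then Lemma 4(b) fails. So Lemma 4(a) holds, and $\mathbf z_i$ is an SOSP by Lemma 6(b).

Let $X_i$ indicate that round $i$ is curved, and let $Y_i$ indicate that it is curved and makes a move. The value of $X_i$ is determined by the history before the round. Given that history, Lemmas 5 and 6(a) show that $Y_i=1$ with probability at least $pX_i$. Since $1-p(1-e^{-1})\le e^{-p/2}$, the process

$$\exp\Big(\sum_{i<n}\big(pX_i/2-Y_i\big)\Big)$$

is a supermartingale in $n$. By Markov's inequality and $\sum_iY_i\le N_0$, with probability at least $1-\delta$,

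$$\sum_{i<N}X_i\le\frac2p\big(N_0+\log(1/\delta)\big).$$

On this event, the number of rounds that are curved or make a move is at most $3(N_0+\log(1/\delta))/p\le N/10$. Every other round returns an SOSP.

*Counting queries.* Algorithm 1 makes $O(d\sqrt M)$ queries. The lengths $K$ in Algorithm 2 sum to $O(\sqrt M)$, so it makes $O(d\sqrt M\chi)$ queries. Step (5) and the comparison of candidates cost no more than this.

Option I therefore uses $O(Nd\sqrt\kappa\chi)$ queries. Option II uses

$$O\big(d^2(1+N/M)+Nd\sqrt M\chi\big)=O\big(d^2+Nd^{4/3}\chi^{2/3}\big).$$

If $\kappa>d^2$, this last quantity is itself $O(Nd\sqrt\kappa\chi)$. So the stated minimum is achieved for every $\kappa\ge1$. Substituting the definitions of $T$ and $\kappa$ gives the final bound. ∎

## D Proofs for Larger Errors

### D.1 Proof of Theorem 2

Set $\alpha=10^{-3}$ and $c_1=\alpha^3/136$. We may assume $\nu\ge c_1/d$, since raising $\nu$ to this value increases $k$ by at most $c_1$.

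**Lemma 7.** *At any point $\mathbf x$, $O(d^4e^{Ck}(d+\log(1/\delta')))$ queries give a vector $\mathbf g$ and a symmetric matrix $\mathbf B$ such that, with probability at least $1-\delta'$,*

$$\|\mathbf g-\nabla f(\mathbf x)\|\le5\alpha\qquad\text{and}\qquad\|\mathbf B-\nabla^2f(\mathbf x)\|\le5\alpha.$$

*Proof.* We use Gaussian smoothing, as in Jin et al. (2018a), and reweight one set of samples to evaluate the smoothed function at exponentially many points. Take $\mathbf x=\mathbf 0$.

First we remove a rough quadratic model. By (6), the estimator $\hat\nabla_{\mathbf I,1}f$ has error at most $\sqrt d/4$. Its differences between the points $\mathbf e_j$ and $\mathbf 0$ give a symmetric Hessian estimate with error at most $d$. Together with one value at $\mathbf 0$, these estimates define a known quadratic. Let $\phi$ be $f$ minus that quadratic. Then $\phi$ is $1$-Hessian Lipschitz, we have a $\nu$-oracle for it, and $|\phi(\mathbf y)|\le d(1+\|\mathbf y\|)^3$ by (F1). It suffices to estimate the derivatives of $\phi$ at $\mathbf 0$.

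Put $\sigma=\alpha/\sqrt d$ and $\phi_\sigma(\mathbf y)=\mathbb E\phi(\mathbf y+\sigma\boldsymbol\xi)$, where $\boldsymbol\xi$ is standard Gaussian. The function $\phi_\sigma$ is $1$-Hessian Lipschitz. Its gradient and Hessian at $\mathbf 0$ differ from those of $\phi$ by at most $\alpha^2/2$ and $\alpha$, respectively.

Let $\tau=\sqrt{136\nu/\alpha}\le\alpha$. For $\|\mathbf y\|\le\tau$, a change of variables gives

$$\phi_\sigma(\mathbf y)=\mathbb E\big[W_{\mathbf y}(\boldsymbol\xi)\,\phi(\sigma\boldsymbol\xi)\big],\qquad W_{\mathbf y}(\boldsymbol\xi)=\exp\Big(\frac{\langle\mathbf y,\boldsymbol\xi\rangle}\sigma-\frac{\|\mathbf y\|^2}{2\sigma^2}\Big).$$

Here $\mathbb EW_{\mathbf y}=1$, $\mathbb EW_{\mathbf y}^4\le e^{6\tau^2/\sigma^2}$ and $\mathbb E\phi(\sigma\boldsymbol\xi)^4=O(d^4)$. Also $\tau^2/\sigma^2=k/c_1$. By the Cauchy–Schwarz inequality, $W_{\mathbf y}(\boldsymbol\xi)\phi(\sigma\boldsymbol\xi)$ has variance at most some known $V=O(d^2e^{3k/c_1})$.

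Draw a group of $\lceil16V/\nu^2\rceil=O(d^4e^{3k/c_1})$ independent samples $\boldsymbol\xi$, and query each point $\sigma\boldsymbol\xi$. Fix $\mathbf y$. By the inequalities of Chebyshev and Markov, with probability at least $7/8$ both of the following hold:

- the sample mean of $W_{\mathbf y}(\boldsymbol\xi)\phi(\sigma\boldsymbol\xi)$ is within $\nu$ of $\phi_\sigma(\mathbf y)$;
- the sample mean of $W_{\mathbf y}(\boldsymbol\xi)$ is at most $16$.

This event depends only on the samples. On it, the first mean computed with the oracle's answers is within $17\nu$ of $\phi_\sigma(\mathbf y)$, whatever the oracle does.

Let $\hat\phi(\mathbf y)$ be the median of these estimates over $G=\lceil4\log(3\cdot9^d/\delta')\rceil$ independent groups. By Hoeffding's inequality, its error exceeds $17\nu$ with probability at most $e^{-G/4}$. The same queries serve every $\mathbf y$. So, with probability at least $1-\delta'$, the error is at most $17\nu$ at $\mathbf 0$ and at all points $\pm\tau\mathbf u$, where $\mathbf u$ ranges over the net $\mathcal U$ of (F4).

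On this event, (F1) gives, for every $\mathbf u\in\mathcal U$,

$$\Big|\frac{\hat\phi(\tau\mathbf u)-\hat\phi(-\tau\mathbf u)}{2\tau}-\langle\nabla\phi_\sigma(\mathbf 0),\mathbf u\rangle\Big|\le\frac{\tau^2}6+\frac{17\nu}\tau\le\alpha,$$

$$\Big|\frac{\hat\phi(\tau\mathbf u)-2\hat\phi(\mathbf 0)+\hat\phi(-\tau\mathbf u)}{\tau^2}-\mathbf u^\top\nabla^2\phi_\sigma(\mathbf 0)\mathbf u\Big|\le\frac\tau3+\frac{68\nu}{\tau^2}\le\alpha.$$

Choose any vector and symmetric matrix that match all these difference quotients to within $\alpha$. The true derivatives of $\phi_\sigma$ show that such a choice exists. By (F4), any such choice is within $4\alpha$ of the derivatives of $\phi_\sigma$, and hence within $5\alpha$ of those of $\phi$. ∎

We now run a trust-region method with these estimates. At the current point $\mathbf x$, let $\mathbf v$ minimize $\langle\mathbf g,\mathbf v\rangle+\frac12\mathbf v^\top\mathbf B\mathbf v$ over $\|\mathbf v\|\le1/4$. By the optimality conditions (Conn et al., 2000, Section 7.2), there is $\lambda\ge0$ with

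$$(\mathbf B+\lambda\mathbf I)\mathbf v=-\mathbf g,\qquad \mathbf B+\lambda\mathbf I\succeq0,\qquad \lambda\big(\tfrac14-\|\mathbf v\|\big)=0.$$

In particular, the minimum value is at most $-\lambda\|\mathbf v\|^2/2$.

If $\lambda\ge1/2$, move to $\mathbf x+\mathbf v$. By (F1) and Lemma 7, $f$ decreases by at least

$$\frac1{64}-\frac1{384}-5\alpha\Big(\frac14+\frac1{32}\Big)\ge\frac1{100}.$$

If $\lambda<1/2$, return $\mathbf x+\mathbf v$. This point is an SOSP, because

$$\|\nabla f(\mathbf x+\mathbf v)\|\le\tfrac18+\tfrac{25}4\alpha+\tfrac1{32}<1,\qquad \lambda_{\min}(\nabla^2f(\mathbf x+\mathbf v))\ge-\tfrac12-5\alpha-\tfrac14>-1.$$

If all estimates are accurate, the method stops within $100T+1$ iterations. Cap it at that number and take $\delta'=\delta/(100T+1)$. A union bound completes the proof. ∎

### D.2 Proof of Theorem 3

Take $\mathbf x_0=\mathbf 0$. Fix a smooth nonincreasing $w:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a unit vector $\mathbf u$, define

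$$g_{\mathbf u}(\mathbf x)=\tfrac12\|\mathbf x\|^2-w(\|\mathbf x\|^2)\langle\mathbf u,\mathbf x\rangle^2.$$

The second term is supported in $\|\mathbf x\|\le2$. By the chain rule, the gradient and Hessian of $g_{\mathbf u}$ are $L$-Lipschitz for an absolute constant $L\ge1$. Also $g_{\mathbf u}\ge-2$. We use two further properties.

- If $\|\mathbf x\|\le1$, then $\nabla^2g_{\mathbf u}(\mathbf x)=\mathbf I-2\mathbf u\mathbf u^\top$, which has the eigenvalue $-1$.
- If $\|\mathbf x\|\ge1$ and $\langle\mathbf u,\mathbf x\rangle^2\le\|\mathbf x\|^2/4$, then $w'\le0$ gives $\langle\nabla g_{\mathbf u}(\mathbf x),\mathbf x\rangle\ge\|\mathbf x\|^2-2\langle\mathbf u,\mathbf x\rangle^2\ge\|\mathbf x\|^2/2$. Hence $\|\nabla g_{\mathbf u}(\mathbf x)\|\ge1/2$.

Put $f_{\mathbf u}(\mathbf x)=8L^2g_{\mathbf u}(\mathbf x/(2L))$. This function is $2L$-smooth and $1$-Hessian Lipschitz, and its initial gap is at most $16L^2$. It is therefore admissible when $\kappa,T\ge C\ge64L^2$. Define the band

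$$\mathcal B_{\mathbf u}=\Big\{\mathbf x:\ \langle\mathbf u,\mathbf x\rangle^2\le\frac{\nu}{32L^2}\|\mathbf x\|^2\Big\}.$$

Since $\nu\le1$, at every point of $\mathcal B_{\mathbf u}$ the function $f_{\mathbf u}$ has either a Hessian eigenvalue $-2$ or a gradient of norm at least $2L$. So the band contains no SOSP.

The difference $\|\mathbf x\|^2-f_{\mathbf u}(\mathbf x)$ lies in $[0,2\langle\mathbf u,\mathbf x\rangle^2]$ and vanishes for $\|\mathbf x\|\ge4L$. It is thus at most $\nu$ on $\mathcal B_{\mathbf u}$. Hence the function equal to $\|\mathbf x\|^2$ on $\mathcal B_{\mathbf u}$ and to $f_{\mathbf u}$ elsewhere is a $\nu$-oracle.

Draw $\mathbf u$ uniformly from the sphere and fix the algorithm's random choices. Consider the at most $n$ points that the algorithm produces when every answer is $\|\mathbf x\|^2$. They do not depend on $\mathbf u$. By (F2), all of them lie in $\mathcal B_{\mathbf u}$ except with probability at most $2ne^{-d\nu/(64L^2)}\le2ne^{-k/C}$.

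When they all lie in the band, the run on the actual oracle produces the same points, and none is an SOSP. Averaging over the algorithm's random choices and then fixing a worst $\mathbf u$ proves the theorem. ∎
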